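# On Greedily Collecting the Prime Implicants of a DNF Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aizenstein and Pitt (1995) proved that DNF formulas cannot be learned in polynomial time by greedily shrinking positive examples to prime implicants. This holds even if the order of deletion is a randomized function of the example, and even if time is measured against the longest reduced formula for the target. We give a short proof of the full theorem. The variables are grouped into $m$ triples, each containing one hidden key. In every triple the greedy step must guess between two variables that it cannot tell apart. The term it produces therefore covers a fresh example with probability exactly $(3/4)^m$, and the theorem follows from the union bound and Markov's inequality. We also shorten the proof of the companion theorem that most DNF formulas are learnable.

**Keywords:** DNF formulas, PAC learning, prime implicants, greedy algorithms, lower bounds

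## 1. Introduction

The problem of learning formulas in disjunctive normal form (DNF) goes back to Valiant (1984). With membership queries, polynomial time suffices for monotone formulas (Valiant, 1984; Angluin, 1988) and for arbitrary formulas under the uniform distribution (Jackson, 1997). For arbitrary distributions there is a subexponential algorithm (Klivans & Servedio, 2004), and a quasipolynomial query algorithm when all terms have the same length (Alman et al., 2025).

The algorithm for monotone formulas deletes literals from each positive example until a prime implicant remains, and outputs the sum of the terms so obtained. Valiant proposed the same method for arbitrary formulas, given an oracle that recognizes implicants. He measured its running time against the *degree* of the target, the length of its longest reduced representation. A short formula can have exponentially many prime implicants (Chandra & Markowsky, 1978; Sloan et al., 2008), but this alone does not defeat the method, which might tend to find the useful ones.

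Aizenstein and Pitt (1995, Theorem 2) showed that the method fails for every randomized rule that chooses the deletion order from the current example. Theirs is the only earlier proof that we know. It begins with four lemmas on the prime implicants of a particular formula, which use two inductions and the completeness of iterated consensus. The variables are then swapped at random. A Chernoff bound shows that each collected term probably contains many wrong variables, and an estimate of binomial coefficients shows that such a term covers few examples.

Our proof keeps their idea of hiding the roles of the variables at random. Our formula is a variant of $x_1\cdots x_m+\sum_i\bar x_iy_i$, which they mention (in their Section 3.6) as a counterexample for fixed deletion orders only. We make two changes. First, each $x_i$ gets two decoys, exactly one of which is true in any example, so that every triple presents the learner with the same blind choice. Second, we do not study the typical shape of a collected term. We compute directly the probability that it covers one more example, averaging over the target in the manner usual for sample-size lower bounds (Ehrenfeucht et al., 1989). The resulting proof needs no consensus, classification of prime implicants, Chernoff bound or binomial estimate, and it gives a larger exponent.

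Section 2 fixes notation and Section 3 proves the main theorem. Section 4, which is independent of Section 3, treats the companion result on most DNF formulas.

## 2. Definitions

A *term* is a conjunction of literals and a *DNF formula* is a sum (disjunction) of terms. We regard terms as sets of literals and formulas as sets of terms. The *length* of a formula is its number of terms. For an assignment $a$, the term $\mathrm{literals}(a)$ consists of all literals true under $a$. A term or formula *covers* the assignments that satisfy it.

A term is an *implicant* of $f$ if it implies $f$, and a *prime implicant* if in addition no proper subset of it implies $f$. A formula is *reduced* if its terms are prime implicants of it and none can be dropped without changing the function. The *degree* of $f$ is the greatest length of a reduced formula equivalent to $f$.

### 2.1. The learning models

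In the *PAC model*, the learner receives independent examples from an unknown distribution $D$, labeled by a target $f$ on $n$ variables. The *error* of a hypothesis $h$ is $\Pr_{b\sim D}[h(b)\ne f(b)]$. Given $0<\epsilon,\delta<1$ and a bound on the size of $f$, the learner must attain error at most $\epsilon$ with probability at least $1-\delta$, for every $f$ and $D$. Polynomial time means time polynomial in $n$, $1/\epsilon$, $1/\delta$ and the size, which may be measured by length or by degree.

In the *exact model*, the learner must find a formula equivalent to $f$. It asks *equivalence queries*: it proposes a formula, and receives either "yes" or an assignment on which that formula is wrong.

A *membership query* asks for the value $f(a)$. A *subset query*, as used here, asks whether a term is an implicant of $f$.

## 3. Greedy collection of prime implicants needs exponentially many examples

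We describe the algorithms in Section 3.1 and the hard targets in Section 3.2, and prove the lower bound in Section 3.3.

### 3.1. The algorithms

An *ordering function* $g$ maps an assignment $a$ and a random string $r$ to an ordering $g(a,r)$ of the variables. Each $g$ defines the algorithm in Figure 1, and these are the algorithms in the theorem of Aizenstein and Pitt. We need no restriction on the length of $r$ or on the cost of computing $g$. The algorithm may use any rule to decide when to stop and output $h$.

> **learn-DNF$_g$**
>
> 1. Set $h\leftarrow\emptyset$.
> 2. Draw labeled examples until a positive example $a$ appears.
> 3. Set $t\leftarrow\mathrm{literals}(a)$ and draw a fresh random string $r$.
> 4. For each variable $v$, in the order $g(a,r)$: if a subset query shows that $t-\{v,\bar v\}$ is an implicant, set $t\leftarrow t-\{v,\bar v\}$.
> 5. Add $t$ to $h$ and go to line 2.

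*Figure 1.* The greedy algorithm with ordering function $g$.

### 3.2. The counterexample

Let $m\ge2$, and fix a partition of $3m$ variables into $m$ triples. In triple $i$, choose one variable to be the *key* $x_i$, and call the other two the *decoys* $y_i$ and $z_i$. Each choice of keys gives a target

$$f=x_1x_2\cdots x_m+\sum_{i=1}^m(\bar x_iy_i+\bar x_iz_i).$$

To draw an example from the distribution $D_f$, pick one decoy in each triple by an independent fair coin, set the picked decoys to 0, and set all other variables to 1. Every such example is positive, because all its keys are true.

**Lemma 1.** *The length and the degree of $f$ are both $2m+1$.*

**Proof.** For a term $t$ of $f$, let $a_t$ set the unnegated variables of $t$ to 1 and all other variables to 0. Then $t$ covers $a_t$, and flipping any one variable of $t$ in $a_t$ makes $f$ false. Indeed, after the flip some key is 0 (as $m\ge2$), and no triple has both a false key and a true decoy.

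So every implicant that covers $a_t$ contains $t$, and $t$ is the only prime implicant covering $a_t$. It follows that $f$ is reduced, and that every reduced formula equivalent to $f$ contains all the terms of $f$. Any further term would be redundant. ∎

This is the usual test for an essential prime implicant. Aizenstein and Pitt choose their witnesses $a_t$ by the same rule.

**Lemma 2.** *Let $a$ be an example from $D_f$. A term $t\subseteq\mathrm{literals}(a)$ is an implicant of $f$ if and only if it contains an unnegated variable from every triple. Consequently, line 4 produces the term*

$$\tau(a,r)=w_1w_2\cdots w_m,$$

*where $w_i$ is the later, in the order $g(a,r)$, of the two variables of triple $i$ that are true under $a$.*

**Proof.** Suppose that $t$ contains an unnegated variable from every triple, and take an assignment satisfying $t$. If all keys are true, then $f$ is true. If some key $x_i$ is false, then the variable of triple $i$ that $t$ forces to be true is a decoy, and again $f$ is true.

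Suppose instead that $t$ contains no unnegated variable from triple $i$. Change $a$ by setting that whole triple to 0. The result still satisfies $t$. It falsifies $f$, because $x_i$ is its only false key and both decoys of $x_i$ are false.

Line 4 therefore deletes every literal it tests, except the last remaining unnegated variable of each triple. ∎

In particular, $\tau(a,r)$ is determined by $a$ and $r$ alone. It does not depend on which of the true variables are the keys.

### 3.3. The argument

From now on the keys are chosen uniformly and independently, so $f$ is a random target.

**Lemma 3.** *Choose $f$ at random, draw $a$ and $b$ independently from $D_f$, and let $r$ be an independent random string. Then $\tau(a,r)$ covers $b$ with probability $(3/4)^m$.*

**Proof.** In each triple, the key and the variable that is false under $a$ form a uniformly random ordered pair of distinct variables. These $m$ pairs and the string $r$ are mutually independent.

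Condition on $a$ and $r$. This fixes $w_1,\dots,w_m$, by Lemma 2. It leaves the keys independent, each equally likely to be either true variable of its triple. Now $b(w_i)=0$ exactly when $w_i$ is a decoy and the $i$th coin of $b$ picks it. These $m$ events are independent, and each has probability $\frac12\cdot\frac12=\frac14$. ∎

**Theorem 1.** *Let $g$ be any ordering function and let $0<\epsilon<1$. If $f$ is chosen at random and learn-DNF$_g$ draws at most $N$ examples from $D_f$, then*

$$\Pr[\,h\text{ has error at most }\epsilon\,]\le\frac{N(3/4)^m}{1-\epsilon}.$$

*Hence no algorithm learn-DNF$_g$ PAC-learns DNF in polynomial time, whether the target is measured by its length or by its degree. This is so for every fixed $\epsilon,\delta\in(0,1)$.*

**Proof.** Draw $N$ examples $a_j$ and strings $r_j$ in advance. Whenever the algorithm stops, $h$ is a sum of some of the terms $\tau(a_j,r_j)$. A fresh example $b$ from $D_f$ is positive, so $h$ is correct on $b$ only if one of these terms covers it. By Lemma 3 and the union bound,

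$$\mathbb E[\,1-\mathrm{error}(h)\,]=\Pr[\,h(b)=1\,]\le N(3/4)^m .$$

Markov's inequality gives the stated bound.

An algorithm that succeeds with probability at least $1-\delta$ on every target also does so on the random target. It must therefore allow

$$N\ge(1-\epsilon)(1-\delta)(4/3)^m$$

examples. Every target has $3m$ variables and, by Lemma 1, length and degree $2m+1$. Thus $N$ is exponential in all three parameters. ∎

### 3.4. Discussion

Like the original proof, Theorem 1 shows that a polynomial-time greedy algorithm fails on a random target with probability exponentially close to 1. For targets of length $s$, its bound is of order $(4/3)^{s/2}$. The original argument gives order $(8/7)^{s/2}$, outside an event whose probability it bounds by $Ne^{-(s-1)/32}$.

The proof also applies to more general algorithms. Replace line 4 by any procedure that, given $a$ and $r$, adaptively asks subset queries about subsets of $\mathrm{literals}(a)$ and returns a prime implicant covering $a$. By Lemma 2, the answers are determined by $a$ and the queries. The output is thus again a function of $a$ and $r$, and it consists of one true variable from each triple. This is all that Lemma 3 uses.

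The theorem concerns one method, and does not show that DNF is hard to learn. With high probability the keys are the only variables true in all of $O(\log m)$ examples, so a learner that compares examples finds them quickly. The theorem also depends on the exact definition of degree.¹

## 4. Most DNF formulas are learnable

In a *random term*, each of the $n$ variables is independently absent with probability $1/2$, unnegated with probability $1/4$, and negated with probability $1/4$. The second result of Aizenstein and Pitt (1995, Theorem 3) concerns the algorithm in Figure 2. There $\mathrm{sensitive}(a)$ is the set of literals true under $a$ whose individual flipping changes the value of the target. It is found with $n+1$ membership queries.

**Theorem 2.** *There is a polynomial $\varphi$ with the following property. For all $n$ and all $k\le s$, if $f$ is a sum of $k$ independent random terms, then learn-most-DNF finds a formula equivalent to $f$ in time $\varphi(n,s)$, except with probability $2^{-\Omega(n)}$.*

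> **learn-most-DNF**
>
> 1. Set $H\leftarrow\emptyset$. Repeat at most $4^n$ times: ask an equivalence query on $H$, halt if the answer is "yes", and otherwise add $\mathrm{sensitive}(a)$ to $H$, where $a$ is the counterexample.
> 2. Set $H\leftarrow\emptyset$ and run the same loop with no limit, adding $\mathrm{literals}(a)$ in place of $\mathrm{sensitive}(a)$.

*Figure 2.* The algorithm for most DNF formulas.

The algorithm and the division into cases below are due to Aizenstein and Pitt, who credit the procedure in line 1 to Angluin. Our only change is to replace their two probability estimates by one exact calculation.

**Proof.** Every counterexample in line 2 is a new positive assignment, so the algorithm always halts with a correct formula. It makes $O(4^n)$ iterations on hypotheses of size $O(n4^n)$, and so takes time $O(32^n)$. If $s\ge2^{n/20}$, this is $O(s^{100})$.

Suppose that $s<2^{n/20}$. Say that two terms *clash* on a variable if they contain it with opposite signs. Two random terms clash on each variable independently with probability $1/8$, so they have fewer than two clashes with probability exactly $(1+n/7)(7/8)^n$. The probability that this happens for some pair of terms of $f$ is at most

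$$s^2(1+n/7)(7/8)^n\le(1+n/7)(0.94)^n=2^{-\Omega(n)}.$$

Assume that it happens for no pair. If $a$ satisfies a term $t$ of $f$, then every other term has at least two literals false under $a$, and stays false after any single flip. Hence $\mathrm{sensitive}(a)=t$. Throughout line 1, therefore, $H$ consists of terms of $f$, and each counterexample is positive and supplies a new term. Line 1 succeeds within $s+1\le4^n$ iterations, in time $O(s^2n)$. ∎

## Notes

1. In their Note 1, Aizenstein and Pitt leave open whether the greedy method is polynomial in the greatest length $d$ of a reduced formula that merely *implies* the target $f$. It is. Suppose the class of sums of prime implicants of $f$ shatters a set $S$. Then each $a\in S$ is covered by a prime implicant of $f$ that covers no other point of $S$. The sum of these $|S|$ terms implies $f$ and has no redundant term. Each term is prime for the sum, since a proper subset implying the sum would imply $f$. So $|S|\le d$, and the class has VC dimension at most $d$. (Wang and Rudin, 2015, Theorem 4, relate VC dimension to irredundant sets of terms in the same way.) Blumer et al. (1989) show that if the target lies in a class of VC dimension at most $d$, then, with probability at least $1-\delta$, every member consistent with $O((d\log(2/\epsilon)+\log(2/\delta))/\epsilon)$ random examples has error at most $\epsilon$. Both $f$ and the greedy hypothesis lie in our class, and the hypothesis is consistent with the examples. That many examples therefore suffice, with at most $n$ subset queries each.
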